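# A SHORT PROOF OF THE LIMIT LAW FOR ONE-DIMENSIONAL RANDOMLY-SHIFTED LATTICE RULES WITH SMOOTH INTEGRANDS

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The error of a randomly-shifted lattice rule need not be asymptotically normal. Suppose that an integrand on $[0,1]$ has an integrable derivative of order $m+1$, and that $m-1$ is the lowest order at which its derivatives at the two endpoints differ. L'Ecuyer and Tuffin showed that the standardized error with $n$ points is then $B_m(U)+O(1/n)$, where $B_m$ is the $m$th Bernoulli polynomial and $U$ is uniform. Their proof rests on the Euler-Maclaurin formula. We give a direct proof, a few lines long, under the same assumptions and with an explicit constant. It consists of differentiating the estimator with respect to the shift and using two facts: the estimator is unbiased, and a continuous function with mean zero vanishes somewhere.

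## 1 INTRODUCTION

A confidence interval for a simulation estimator depends on the distribution of the error as well as on its variance. For an average of independent observations with finite variance, the central limit theorem supplies an approximation of this distribution. A randomly-shifted lattice rule (Cranley and Patterson 1976) produces all its observations from a single random vector, so its error distribution must be found by other means.

L'Ecuyer and Tuffin (2009, Proposition 1) found the limit for smooth integrands $f$ in one dimension. It is uniform if $f(0)\ne f(1)$, and in general it is the law of a Bernoulli polynomial at a uniform point, with the degree set by the first derivative whose endpoint values differ. L'Ecuyer, Munger, and Tuffin (2010) continue this study. The proposition is read off from the Euler-Maclaurin formula with an arbitrary offset, which is quoted from the literature and contains essentially all the work.

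The shortest proofs of that formula known to us use repeated integration by parts; see Apostol (1999) for the version without offset. With an offset $u$, one introduces the periodic kernels $B_k((u-nx)\bmod 1)$. One obtains a first-order identity by integrating between the jumps of the first kernel, checks that the later kernels are continuous, raises the order by induction while collecting boundary terms, and bounds the integral that remains. A second route, due to Poisson, uses Fourier series (Brandolini et al. 2020, Section 2).

Here we prove the proposition without a summation formula, a kernel, integration by parts, or a series expansion. We subtract the claimed limit from the scaled error and regard the difference as a function of the shift. By unbiasedness, this function and its first $m$ derivatives have mean zero. It is therefore bounded by the integral of the absolute value of the next derivative, which is $O(1/n)$ by the chain rule.

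The ingredients are classical. The closest argument we know is the proof of Raabe's multiplication formula in which one checks that an averaged Bernoulli polynomial, once rescaled, satisfies the conditions that characterize that polynomial (Kouba 2013, Proposition 2.1). Our proof can be seen as a quantitative form of this uniqueness argument, valid for general integrands. The pairing of Bernoulli polynomials with averages of derivatives underlies the unanchored Sobolev spaces of quasi-Monte Carlo theory (see Nuyens and Suzuki 2021) and the view of the Euler-Maclaurin formula as an analogue of Taylor's formula (see Burnol 2026, Section 33). Subtracting a polynomial to cancel these averages, then iterating a Poincaré inequality, is a familiar device in approximation theory (Verfürth 1999). Our contribution is to apply this device to the error as a function of the shift.

Section 2 fixes the notation and records two properties of the estimator. Section 3 contains the proof, followed by two by-products and two examples. For completeness, Section 4 covers the multi-dimensional result of L'Ecuyer and Tuffin (2009) on linear functions. We conclude in Section 5.

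## 2 RANDOMLY-SHIFTED LATTICE RULES

For an integrable function $h:[0,1]\to\mathbb R$, let $\mu(h)=\int_0^1h(u)\,du$ be its *mean*, and write $\|h\|_1=\mu(|h|)$ and $\|h\|_\infty=\sup_{[0,1]}|h|$. We say that $h$ has an *integrable $k$th derivative* if $h^{(k-1)}$ exists and is absolutely continuous on $[0,1]$. This holds in particular when $h^{(k)}$ exists everywhere and is Lebesgue integrable (Rudin 1987, Theorem 7.21).

In one dimension, the rule adds a uniform random variable $V$, modulo 1, to the points $0,1/n,\dots,(n-1)/n$, and averages the integrand over the result. The shifted point set is $\{(i+U)/n:0\le i<n\}$, where $U=nV\bmod 1$ is again $U(0,1)$. Thus, if we put

$$Q_nh(u)=\frac1n\sum_{i=0}^{n-1}h\!\left(\frac{i+u}{n}\right),\qquad 0\le u\le1,$$

the error in estimating $\mu(f)$ is $g_n(U)$, where $g_n=Q_nf-\mu(f)$. There is no reduction modulo 1 in this formula, so $g_n$ is as smooth on $[0,1]$ as $f$ is.

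The first property we need is unbiasedness:

$$\mu(Q_nh)=\sum_{i=0}^{n-1}\int_{i/n}^{(i+1)/n}h(x)\,dx=\mu(h).\tag{1}$$

Since $|Q_nh|\le Q_n|h|$, it also gives $\|Q_nh\|_1\le\|h\|_1$. The second property is the chain rule: if $f$ has an integrable $k$th derivative, $k\ge1$, then (almost everywhere)

$$g_n^{(k)}=n^{-k}\,Q_n\big(f^{(k)}\big).\tag{2}$$

## 3 ERROR DISTRIBUTION IN ONE DIMENSION

The Bernoulli polynomials are determined by the usual recursion

$$B_0=1,\qquad B_k'=kB_{k-1},\qquad \mu(B_k)=0\qquad(k\ge1),\tag{3}$$

so that $B_1(u)=u-1/2$ and $B_2(u)=(u-1/2)^2-1/12$. We use nothing else about them.

If $h$ is absolutely continuous and has mean zero, then $h(u_0)=0$ for some $u_0\in[0,1]$. Hence $h(u)=\int_{u_0}^uh'(x)\,dx$, and

$$\|h\|_1\le\|h\|_\infty\le\|h'\|_1.\tag{4}$$

Now let $m\ge1$, and suppose that $f$ has an integrable $(m+1)$th derivative and satisfies

$$f^{(k)}(1)=f^{(k)}(0)\qquad\text{for }0\le k\le m-2,\tag{5}$$

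which is no restriction when $m=1$. Put

$$\Delta=f^{(m-1)}(1)-f^{(m-1)}(0)\qquad\text{and}\qquad r=n^mg_n-\Delta\,\frac{B_m}{m!}.$$

The function $r$ has mean zero, by (1) and (3). For $1\le k\le m$, (1)–(3) give

$$\mu\big(r^{(k)}\big)=n^{m-k}\left[f^{(k-1)}(1)-f^{(k-1)}(0)\right]-\Delta\,\frac{\mu(B_{m-k})}{(m-k)!}=0,$$

because both terms are $0$ when $k<m$ and both are $\Delta$ when $k=m$. We can therefore apply (4) to each of $r,r',\dots,r^{(m)}$. Since $B_m^{(m+1)}=0$, we obtain

$$\|r\|_\infty\le\|r'\|_1\le\cdots\le\big\|r^{(m+1)}\big\|_1=\frac{\big\|Q_n(f^{(m+1)})\big\|_1}{n}\le\frac{\big\|f^{(m+1)}\big\|_1}{n}.\tag{6}$$

This is the whole argument. After normalization, it yields Proposition 1 of L'Ecuyer and Tuffin (2009), with an explicit bound in place of their $O(1/n)$.

**Proposition 1** *Let $m\ge1$. Suppose that $f$ has an integrable $(m+1)$th derivative, that (5) holds, and that $\Delta\ne0$. Define $W_n^{(m)}=m!\,n^mg_n(U)/\Delta$. Then, for every $n\ge1$ and every value of $U$,*

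$$\left|W_n^{(m)}-B_m(U)\right|\le\frac Cn,\qquad\text{where }C=\frac{m!\,\|f^{(m+1)}\|_1}{|\Delta|}.\tag{7}$$

*Consequently, the following statements hold as $n\to\infty$.*

*(i) If $m=1$, then $W_n^{(1)}+1/2$ converges in distribution to $U(0,1)$.*

*(ii) If $m=2$, then $W_n^{(2)}+1/12$ converges in distribution to $(U-1/2)^2$, whose distribution function and density on $(0,1/4)$ are $2\sqrt x$ and $1/\sqrt x$. Moreover, $2[W_n^{(2)}+1/12]^{1/2}$ converges in distribution to $U(0,1)$, whatever real value is assigned to it when the bracket is negative.*

*(iii) For every $m$, we have $g_n(U)=\Delta B_m(U)/(m!\,n^m)+O(n^{-(m+1)})$ uniformly in $U$, and $W_n^{(m)}$ converges in distribution to $B_m(U)$. For $m\ge2$, this limit is not a monotone function of $U$.*

*Proof.* Multiplying (6) by $m!/|\Delta|$ gives (7). This implies the expansion in (iii) and the convergence of $W_n^{(m)}$ to $B_m(U)$ for every value of $U$, hence in distribution. The formulas for $B_1$ and $B_2$ give (i) and the first limit in (ii).

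For $0\le x\le1/4$, we have $\mathbb P[(U-1/2)^2\le x]=\mathbb P[|U-1/2|\le\sqrt x]=2\sqrt x$. Whenever $U\ne1/2$, the bracket in (ii) is positive for large $n$, and twice its square root tends to $|2U-1|$, which is $U(0,1)$.

Finally, for $m\ge2$, the polynomial $B_m$ is not constant and $B_m(1)-B_m(0)=m\,\mu(B_{m-1})=0$, so it is not monotone. $\square$

The argument has two by-products, neither of which was used above. The first is that the limit law, without its rate, holds with one derivative fewer. Suppose that (5) holds, $\Delta\ne0$, and $f$ only has an integrable $m$th derivative $h=f^{(m)}$. Stopping (6) one step earlier gives, for any continuous $\varphi$,

$$\|r\|_\infty\le\|Q_nh-\mu(h)\|_1\le2\|h-\varphi\|_1+\|Q_n\varphi-\mu(\varphi)\|_\infty.$$

The last term tends to 0 by uniform continuity, and $\|h-\varphi\|_1$ can be made arbitrarily small. Thus $W_n^{(m)}\to B_m(U)$ uniformly in $U$.

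The second is the Euler-Maclaurin expansion from which the original proof starts. Let $f$ have an integrable $(m+1)$th derivative, with no condition at the endpoints, and put

$$\rho=g_n-\sum_{k=1}^m\frac{f^{(k-1)}(1)-f^{(k-1)}(0)}{n^k}\,\frac{B_k}{k!}.$$

By (3), the $j$th derivative of $B_k/k!$ has mean 1 if $j=k$ and mean 0 otherwise. By (1) and (2), $\rho,\rho',\dots,\rho^{(m)}$ then have mean zero, and the same chain of inequalities gives $\|\rho\|_\infty\le n^{-(m+1)}\|f^{(m+1)}\|_1$.

**Example 1** Take $f=B_m$ with $m\ge1$. By (3), condition (5) holds and $\Delta=m!$. Since $f^{(m+1)}=0$, we have $C=0$, so $Q_nB_m=n^{-m}B_m$. This is Raabe's formula, and the limit law is exact for every $n$. $\square$

**Example 2** The convention on the square root in (ii) is needed. Consider $f(u)=u^3+u^2-2u$, from Example 3 of L'Ecuyer and Tuffin (2009), for which $m=2$ and $\Delta=5$. Since $f=B_3+(5/2)B_2-5/12$, Example 1 gives, with $T=U-1/2$,

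$$W_n^{(2)}+\frac1{12}=T^2+\frac{2}{5n}\left(T^3-\frac T4\right).$$

For each $n$, this is negative when $T$ is positive and small enough. By (7), the probability of a negative value is at most $2\sqrt{C/n}$. $\square$

## 4 ERROR DISTRIBUTION FOR MULTI-DIMENSIONAL LINEAR FUNCTIONS

Consider a lattice rule with $n$ points in $[0,1)^s$, and assume that each coordinate of these points runs through all of $0,1/n,\dots,(n-1)/n$. Let $(V_1,\dots,V_s)$ be the uniform shift. The variables $U_j=nV_j\bmod1$ are independent and $U(0,1)$. For $f(\mathbf u)=a_0+\sum_{j=1}^sa_ju_j$, Example 1 with $m=1$, applied to each coordinate, shows that $n$ times the error is exactly

$$W=\sum_{j=1}^sa_j(U_j-1/2).$$

We may take $a_1,\dots,a_s>0$, after dropping the coordinates with $a_j=0$ and replacing $U_j$ by $1-U_j$ when $a_j<0$.

Let $x_+^k$ be $x^k$ for $x\ge0$ and $0$ for $x<0$, with $0^0=1$. For $a>0$ and any integer $k\ge0$, direct integration gives

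$$\mathbb E\left[(x-aU)_+^k\right]=\frac{x_+^{k+1}-(x-a)_+^{k+1}}{(k+1)\,a}.$$

With $b=\sum_{j=1}^sa_j/2$, we have $\mathbb P[W\le w]=\mathbb E[(w+b-\sum_{j=1}^sa_jU_j)_+^0]$. Integrating out the $U_j$ one at a time yields

$$\mathbb P[W\le w]=\frac1{s!\,a_1\cdots a_s}\sum_{J\subseteq\{1,\dots,s\}}(-1)^{|J|}\Big(w+b-\sum_{j\in J}a_j\Big)_+^s.$$

This standard computation recovers the spline of degree $s$ that L'Ecuyer and Tuffin (2009, Example 9) obtain from Barrow and Smith (1979).

## 5 CONCLUSION

For smooth one-dimensional integrands, the limit law follows from unbiasedness, the chain rule, and the elementary inequality (4). The proof also explains why Bernoulli polynomials appear. Under (5), the scaled error and its derivatives of order below $m$ have mean zero, while its $m$th derivative is a Riemann sum and so tends to a constant. The only functions with these zero means and a constant $m$th derivative are the multiples of $B_m$. The argument does not give the exact integral remainder of the Euler-Maclaurin formula, and the constant in (7) is not claimed to be sharp. The limit theorem and its rate require neither.
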